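\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\spl}[1]{\triangleright_{#1}}
\newcommand{\bd}{\overleftarrow{d}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dep}{dep}

\title{Feedback descent with white noise: an exact Gibbs sweep\\
and optimality of order ``infinity''}
\author{Claude}
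\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feedback optimality condition of Pogodaev and Staritsyn compares a reference
control with a control generated by a linear transport equation. We show that white
noise turns this comparison step into an exact sampler. Suppose that the control cost
is quadratic, and that the state cost is bounded and has a square-integrable Malliavin
derivative. Then the noisy step preserves the Gibbs measure of the problem, with no
step size and no rejection. In the noisy problem, the feedback condition is necessary
and sufficient for global optimality, and the iterates converge to the optimal law.

For systems in a Banach space with a constant input operator, bounded state costs, and
data with bounded Lipschitz derivatives, we then solve the deterministic problem. At a
small noise level $\eps$, at most $\eps^{-C}e^{h/\eps}$ steps are needed, on average,
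to find a control that no deformation raising the cost by less than $h$ can improve by
more than $C\eps\log(1/\eps)$. Thus approximate local optimality of all orders is
reached in polynomially many steps. Global optimality, to the same accuracy, takes
$e^{(h_*+o(1))/\eps}$ steps from the worst initial guess, where $h_*$ is the depth of
the deepest non-optimal well. This exponent is exact.
\end{abstract}

\noindent\textbf{Keywords:} Optimal control, Feedback optimality conditions, Exact
increment formulas, Gibbs sampler, Global optimization

\tableofcontents

\section{Introduction}

Is there an optimality test that needs only linear equations, as Pontryagin's Maximum
Principle (PMP) does, and yet recognizes a global optimum, as Dynamic Programming (DP)
does? Pogodaev and Staritsyn~\cite{PS} approach this question through exact formulas for
the increment of the cost. They obtain a feedback necessary optimality condition (FNOC)
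and a descent method without line search. Their aim is a condition that senses
variations of every order and brings extremality closer to global optimality.

The FNOC itself falls short of this aim. In regular problems it is equivalent to the PMP
(Proposition~\ref{p:det}), and with bounded controls it need not even imply the PMP
(Remark~\ref{r:slide}). We show that the aim is achieved once white noise is added to
the same feedback. The reason is a stochastic version of the exact increment formula,
which turns out to be an identity of detailed balance.

\subsection{Circle of ideas}

Consider the problem
\[
 \text{minimize}\quad \ell(x_T)+\int_0^T\Big(L_t(x_t)+\tfrac12|u_t|^2\Big)dt,
 \qquad \dot x=f_t(x)+Bu,\quad x|_{t=0}=x_0. \tag{$P$}
\]
We identify a control $u$ with its primitive $w$, and write the cost as
$J(w)=F(w)+\frac12\int|\dot w|^2$. The \emph{super-adjoint} of a reference control
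$\bar w$ is the solution of the linear transport equation
\[
 \partial_t\bar p+D\bar p\,(f_t+B\dot{\bar w}_t)+L_t=0,\qquad \bar p_T=\ell .
\]
The method of~\cite{PS} replaces $\bar w$ by the control produced by the feedback
$u=-B^*D\bar p_t(x)$. We study the step
\begin{equation}\label{step}
 dx_t=f_t(x_t)\,dt+B\,dw_t,\qquad
 dw_t=-B^*D\bar p_t(x_t)\,dt+\sqrt\eps\,db_t ,
\end{equation}
where $b$ is a Brownian motion. The new path $w$, noise included, is the next
reference. We call \eqref{step} a \emph{sweep}.

A sweep rewrites the control from left to right, passing through the spliced controls
$w\spl t\bar w$, which follow $w$ before time $t$ and $\bar w$ after it. Let $s_t$ be the
value of $B^*D\bar p_t(x_t)$ along the way. For independent Brownian paths $w$ and
$\bar w$ we prove that
\[
 F(w)-F(\bar w)=\int_0^Ts_t\cdot dw_t-\int_0^Ts_t\cdot\bd\bar w_t ,
\]
where the second integral is a backward It\^o integral. No second derivative appears.
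The two integrals are the exponents in the Girsanov densities of the sweep and of its
time reversal. Hence the sweep preserves the Gibbs measure, formally
$e^{-J/\eps}$. This has three consequences.
\begin{enumerate}
\item In the noisy problem, a law on controls is globally optimal if and only if one
sweep does not improve it (Theorem~\ref{t:gibbs}). This holds for every bounded $F$ with a
square-integrable Malliavin derivative. In particular, $B$ may depend on the state.
\item For constant $B$ and regular data (Assumption~\ref{a1}), the sweeps converge
geometrically. The DP feedback of the noisy problem at the initial position is the
long-run average of the feedbacks used in the sweeps (Proposition~\ref{p:geom}).
\item Under the same assumption, the sweeps solve the deterministic problem $(P)$. They
reach approximate local optimality of all orders in polynomially many steps, and we find
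the exact exponential cost of going further, up to the global optimum
(Theorems~\ref{t:upper} and~\ref{t:lower}, Corollary~\ref{c:global}).
\end{enumerate}

\subsection{Organization of the paper. Contribution and novelty}

Section~\ref{s:basic} sets up the deterministic problem. It also shows how problems with
compact control sets, including mean-field ones, are approximated within this setup.
Section~\ref{s:abstract} proves that the sweep is exact. Section~\ref{s:infty} treats the
small-noise limit. Two technical proofs are placed in the Appendix.

The deterministic step goes back to Krotov and Feldman~\cite{KF}, and feedback
optimality conditions to Dykhta~\cite{Dy}. The super-adjoint formulation and the splices
are taken from~\cite{PS}; see~\cite{CPSA} for a recent extension. These works give
necessary conditions and monotone descent.

The sweep can be viewed as a systematic-scan Gibbs sampler~\cite{GG} with a continuum of
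coordinates. Known samplers on path space use a Langevin equation in an additional time
variable~\cite{HSV}, or proposals corrected by rejection~\cite{HSVo}. Adjoint
matching~\cite{AM,DH} also relies on pathwise adjoints, but fits a feedback to them by
regression. We know of no earlier result saying that the pathwise super-adjoint of a
single previous sample gives an exactly invariant step. Our tools for proving this are
the Clark--Ocone formula~\cite{Nu} and two-sided integrals in the spirit
of~\cite{PP}.

The role of well depths in annealing is classical~\cite{Ha,HKS}, and hitting times of
approximate local minima by finite-dimensional Langevin schemes are studied
in~\cite{ZLC}. We borrow the path argument of~\cite{HKS}, the hitting-time viewpoint
of~\cite{ZLC}, and Morse's reduction to broken extremals~\cite{Mi}. What is new in
Section~\ref{s:infty} is that such bounds hold for the feedback method itself, on the
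infinite-dimensional space of controls and with no small step.

\subsection{Notations and conventions}

\begin{tabular}{lp{11cm}}
$I$ & The interval $[0,T]$\\
$\Omega$, $\|\cdot\|$ & Continuous paths $I\to\R^m$ starting at $0$; the supremum norm\\
$\HH$, $|\cdot|_\HH$ & Paths $w\in\Omega$ with $\dot w\in L^2$; the norm $\|\dot w\|_{L^2}$\\
$w\spl r\bar w$ & The path $t\mapsto w_{t\wedge r}+\bar w_t-\bar w_{t\wedge r}$\\
$\W$ & The law of $\sqrt\eps\,b$ on $\Omega$\\
$\Ent(\nu|\mu)$ & Relative entropy\\
$P_w$, $P\varphi$, $\nu P$ & The measure $P(w,\cdot)$ of a kernel $P$; the actions of $P$
on functions and on measures
\end{tabular}

\section{Basic setup}\label{s:basic}

\begin{assumption}\label{a1}~
\begin{itemize}
\item $X$ is a Banach space, $x_0\in X$, and $B\colon\R^m\to X$ is linear.
\item The maps $f\colon I\times X\to X$, $L\colon I\times X\to\R$ and $\ell\colon X\to\R$ are
continuous, and Fr\'echet differentiable in $x$. Their derivatives are continuous, bounded,
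and Lipschitz in $x$ uniformly in $t$.
\item $L$ and $\ell$ are bounded.
\end{itemize}
\end{assumption}

\subsection{Super-adjoints and the deterministic step}

For any $w\in\Omega$, the equation $x_t=x_0+\int_0^tf_r(x_r)\,dr+Bw_t$ has a unique
solution $x^w$. Let $p^w_t(x)$ be the cost $\ell(x_T)+\int_t^TL_r(x_r)\,dr$ of the solution
issued from $(t,x)$ and driven by the increments of $w$. This is the super-adjoint,
written along characteristics. Put
\[
 F(w)=p_0^w(x_0),\qquad \sigma_t(w)=B^*Dp^w_t(x^w_t)\in\R^m,\qquad
 J=F+\tfrac12|\cdot|_\HH^2\ \text{ on }\HH .
\]
Pontryagin extremals are the solutions of $\dot w=-\sigma(w)$.

\begin{lemma}\label{l:reg}
Under Assumption~\ref{a1}, $F\in C^1(\Omega)$, and
$DF(w)z=\int_I\sigma_t(w)\cdot\dot z_t\,dt$ for $z\in\HH$. There is $K\ge1$ that bounds $|F|$,
$\|DF\|$, $|\sigma_t|$, and the Lipschitz constants of $DF$ and $\sigma_t$ on $\Omega$. It
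depends only on $T$, $\|B\|$ and the bounds in Assumption~\ref{a1}.
\end{lemma}

The proof is in Appendix~\ref{app:reg}. The state $x_t^w$ depends only on the past of $w$,
and $p^{\bar w}_t$ only on the future increments of $\bar w$. Therefore
\begin{equation}\label{s}
 s_t(w,\bar w):=\sigma_t(w\spl t\bar w)=B^*Dp_t^{\bar w}(x^w_t),
\end{equation}
and the sweep reads
\begin{equation}\label{sweep}
 w_t=-\int_0^ts_r(w,\bar w)\,dr+\sqrt\eps\,b_t .
\end{equation}
The drift is Lipschitz in the stopped path. So \eqref{sweep} has a unique solution for
every $\bar w\in\Omega$, every path $b$, and every $\eps\ge0$.

For $\eps=0$ this solution is the comparison control of~\cite{PS}, and the FNOC says that it
does not improve on $\bar w$.

\begin{proposition}\label{p:det}
Under Assumption~\ref{a1}, a control $\bar w\in\HH$ satisfies the FNOC if and only if it is a
Pontryagin extremal.
\end{proposition}

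\begin{proof}
Differentiating $t\mapsto F(w\spl t\bar w)$ gives the exact increment formula
of~\cite{PS}:
\[
 F(w)-F(\bar w)=\int_Is_t\cdot(\dot w_t-\dot{\bar w}_t)\,dt,\qquad w,\bar w\in\HH .
\]
If $\dot w=-s$, it yields $J(w)-J(\bar w)=-\frac12|w-\bar w|_\HH^2$. So the FNOC holds exactly
when $\bar w$ itself solves \eqref{sweep} with $\eps=0$, that is, when
$\dot{\bar w}=-\sigma(\bar w)$.
\end{proof}

\begin{remark}[The FNOC does not imply the PMP]\label{r:slide}
Take the control-linear problem $\dot x=u\in[0,1]$, $\dot y=x/2$, $x_0=y_0=0$, $T=1$, with the
terminal cost $y+x^2/2-x/2$ and no other cost. The control $\bar u=0$ has
$\bar p_t=y+x^2/2-tx/2$. It violates the PMP, since $\partial_x\bar p_t=-t/2<0$ along its
trajectory. The feedback is $u=1$ for $x<t/2$ and $u=0$ for $x>t/2$. Its only trajectory is the
sliding mode $x=t/2$, whose cost is $0$, the same as that of $\bar u$. Hence $\bar u$
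satisfies the FNOC.
\end{remark}

\subsection{Compact control sets and mean-field control}

\begin{example}[Generalized controls]\label{e:gen}
Consider $\dot x=g(x,a)$ in $\R^n$, with $a$ in a compact set $U$ and a terminal cost $\ell$.
Let $g$ be continuous, and let $g$, $\ell$ be bounded with bounded Lipschitz derivatives in
$x$. Choose $a_1,\dots,a_m\in U$ and $\lambda>0$, and add an integrator:
\[
 \dot x=\sum_i\phi_i(y)\,g(x,a_i),\qquad \dot y=u/\sqrt\lambda,\quad y_0=0,\qquad
 \phi_i(y)=e^{y_i}\Big/\sum_ke^{y_k}.
\]
This system satisfies Assumption~\ref{a1}, and $\sum_i\phi_i(y_t)\delta_{a_i}$ is a generalized
control of the original one. Such controls, with Lipschitz $y$, are weakly* dense among the
generalized controls carried by $\{a_i\}$. The control cost is $\frac\lambda2\int|\dot y|^2$.
So $\inf J$ tends to the original infimum when $\lambda\to0$ and then $\{a_i\}$ fills $U$.
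\end{example}

\begin{example}[Nonlocal continuity equations]
Consider $\partial_t\mu+\operatorname{div}(g(\cdot,\mu,a)\mu)=0$, $\mu_0=\vartheta$, with the cost
$\ell(\mu_T)$, as in~\cite[Section~3]{PS}. Let $g$ and $\ell$ be bounded, with bounded Lipschitz
derivatives in the point and in the measure. Write $\mu=(\mathrm{id}+Y)_\sharp\vartheta$ with
$Y\in L^\infty_\vartheta(\R^n;\R^n)$. Then
$\dot Y=g(\mathrm{id}+Y,(\mathrm{id}+Y)_\sharp\vartheta,a)$. The distance $W_2$ between two such
measures is at most the $L^\infty_\vartheta$ distance between the displacements. Hence this field
and the cost have bounded Lipschitz derivatives on $L^\infty_\vartheta$, and the construction
of Example~\ref{e:gen} applies.
\end{example}

\section{Abstract setup}\label{s:abstract}

Fix $\eps>0$. The exactness of the sweep requires much less than Assumption~\ref{a1}.

\begin{assumption}\label{a2}
$F\colon\Omega\to\R$ is bounded and belongs to the Malliavin--Sobolev space
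$\mathbb D^{1,2}(\W)$. We write $\sigma_t(w)$ for a Borel version of its gradient, so that the
derivative of $F$ along $z\in\HH$ is $\int_I\sigma_t\cdot\dot z_t\,dt$.
\end{assumption}

Assumption~\ref{a1} implies Assumption~\ref{a2}. The latter also covers $F=\ell(x_T)$ for a
control-affine system $dx=f^0(x)\,dt+\sum_if^i(x)\circ dw^i$ in $\R^n$, when $\ell$ and the fields
are smooth and bounded with all their derivatives. In that case
$\sigma^i_t=Dp_t^w(x_t)f^i(x_t)$, see~\cite[Chapter~2]{Nu}. As before, we put
$s_t=\sigma_t(w\spl t\bar w)$.

\subsection{Immersion}

We pass from controls to their laws, and consider the problem
\[
 \text{minimize}\quad\mathcal J[\nu]=\int F\,d\nu+\eps\Ent(\nu|\W)
 \quad\text{over probability measures $\nu$ on $\Omega$.}\tag{$P_\eps$}
\]
This is the noisy version of $(P)$. Indeed, $\eps\Ent(\nu|\W)$ is the least expected energy
$\frac12\E\int|u|^2$ of an adapted drift for which $dw=u\,dt+\sqrt\eps\,db$ has the law
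$\nu$~\cite{Fo,BD}. Define the \emph{Gibbs measure}
\[
 \pi=\mathcal N^{-1}e^{-F/\eps}\,\W,\qquad\mathcal N=\int e^{-F/\eps}d\W .
\]
Then $\mathcal J[\nu]=-\eps\log\mathcal N+\eps\Ent(\nu|\pi)$, so $\pi$ is the unique solution of
$(P_\eps)$.

\subsection{Exact increment formula}

Under $\W\otimes\W$ every splice $w\spl t\bar w$ has the law $\W$, so $s$ is square integrable.
For fixed $\bar w$, the process $s$ is adapted to the past of $w$. For fixed $w$, it is adapted to
the future increments of $\bar w$. Both integrals below are therefore It\^o integrals, one in
each direction of time.

\begin{lemma}\label{l:incr}
Under Assumption~\ref{a2}, for each $r\in I$ and $\W\otimes\W$-almost surely,
\begin{equation}\label{incr}
 F(w\spl r\bar w)-F(\bar w)=\int_0^rs_t\cdot dw_t-\int_0^rs_t\cdot\bd\bar w_t .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal G_{t,t'}$ be generated by the increments of a path within $[0,t]$ and within
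$[t',T]$. Take a dyadic partition $(t_i)$ of $[0,r]$. We apply the Clark--Ocone
formula~\cite[Section~1.3]{Nu} and its time reversal on $[t_i,t_{i+1}]$, with the other increments
frozen. For a path $z$ with the law $\W$, this gives
\[
 F(z)-\E[F|\mathcal G_{t_i,t_{i+1}}](z)
 =\int_{t_i}^{t_{i+1}}\E[\sigma_t|\mathcal G_{t,t_{i+1}}](z)\cdot dz_t
 =\int_{t_i}^{t_{i+1}}\E[\sigma_t|\mathcal G_{t_i,t}](z)\cdot\bd z_t .
\]
Use the first expression for $z=w\spl{t_{i+1}}\bar w$ and the second for $z=w\spl{t_i}\bar w$.
These two paths have the same increments outside $[t_i,t_{i+1}]$, so the conditional expectations
of $F$ cancel in the difference. The first path has the same increments as $w\spl t\bar w$ outside
$[t,t_{i+1}]$, and the second outside $[t_i,t]$. Summing over $i$, we obtain \eqref{incr} with the
two integrands replaced by
\[
 \E[\sigma_t|\mathcal G_{t,t_{i+1}}](w\spl t\bar w)\quad\text{and}\quad
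 \E[\sigma_t|\mathcal G_{t_i,t}](w\spl t\bar w),\qquad t_i<t<t_{i+1}.
\]
As the partition is refined, both $\sigma$-fields increase to the full one, because paths are
continuous. By martingale convergence and dominated convergence, both integrands tend to $s$ in
$L^2(dt\otimes\W\otimes\W)$. The It\^o isometry completes the proof.
\end{proof}

\subsection{Invariance and a sufficient feedback condition}

Set
\[
 Z_r=\exp\Big(-\frac1\eps\int_0^rs\cdot dw-\frac1{2\eps}\int_0^r|s|^2dt\Big),\qquad
 Z_r^*=\exp\Big(-\frac1\eps\int_0^rs\cdot\bd\bar w-\frac1{2\eps}\int_0^r|s|^2dt\Big),
\]
and define $P(\bar w,dw)=Z_T\,\W(dw)$ and $P^*(w,d\bar w)=Z_T^*\,\W(d\bar w)$. When $P_{\bar w}$ has
mass one, Girsanov's theorem shows that it is the law of a solution of \eqref{sweep}. The kernel
$P^*$ describes the dual sweep, which rebuilds $\bar w$ from right to left along the fixed
trajectory of $w$.

\begin{theorem}[Exact Gibbs sweep]\label{t:gibbs}
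Let Assumption~\ref{a2} hold.
\begin{enumerate}
\item[\rm(i)] $P$ and $P^*$ have mass one at $\W$-almost every point, and
\[
 \pi(d\bar w)\,P(\bar w,dw)=\pi(dw)\,P^*(w,d\bar w).
\]
Under this measure, $w\spl r\bar w$ has the law $\pi$ for every $r\in I$. In particular, $\pi P=\pi$.
\item[\rm(ii)] If $\mathcal J[\nu]<\infty$, then $\mathcal J[\nu P]\le\mathcal J[\nu]$. Equality holds if
and only if $\nu$ is the global minimizer of $(P_\eps)$.
\item[\rm(iii)] For every law $\nu\ll\W$, the iterates $\nu P^k$ converge to $\pi$ in total variation.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1.} Formula \eqref{incr} is equivalent to
\begin{equation}\label{balance}
 e^{-F(\bar w)/\eps}Z_r=e^{-F(w\spl r\bar w)/\eps}Z_r^* .
\end{equation}
For $r=T$ this is the balance relation in (i).

Suppose first that $\sigma$ is bounded. Then both stochastic exponentials are martingales, in their
respective directions of time, so $P$ and $P^*$ have mass one. For a bounded $G$, the expectation of
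$G(w\spl r\bar w)$ equals
\[
 \mathcal N^{-1}\!\iint G(w\spl r\bar w)\,e^{-F(\bar w)/\eps}Z_r\,d\W\,d\W
 =\mathcal N^{-1}\!\iint\big(Ge^{-F/\eps}\big)(w\spl r\bar w)\,Z_r^*\,d\W\,d\W .
\]
The splice does not involve the increments of $\bar w$ on $[0,r]$. Integrating them out removes
$Z_r^*$ and leaves $\int G\,d\pi$.

\textbf{2.} In general, choose smooth cylindrical $F_n\to F$ in $\mathbb D^{1,2}$, each with bounded
derivatives, such that $\sup|F_n|\le\sup|F|+1$. Mark the corresponding objects by $n$. By the It\^o
isometry, the probability densities $q_n=\mathcal N_n^{-1}e^{-F_n(\bar w)/\eps}Z_T^n$ converge in
measure to $q=\mathcal N^{-1}e^{-F(\bar w)/\eps}Z_T$. Girsanov's theorem and Step~1 give
\[
 \iint q_n\log q_n\,d\W\,d\W\le C+\frac1{2\eps}\int_I\int|\sigma_t^n|^2\,d\pi_n\,dt .
\]
The right-hand side is bounded, since $\pi_n\le C\W$ with $C$ independent of $n$. So the $q_n$ are
uniformly integrable, and $q_n\to q$ in $L^1$. Thus $q$ has integral one, and the statement on
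splices passes to the limit. A positive local martingale is a supermartingale, so $P$ and $P^*$ have
mass at most one. By \eqref{balance} and $\iint q=1$, both have mass one almost everywhere.

\textbf{3.} If $\nu=\rho\pi$, then $\nu P=(P^*\rho)\pi$ by (i). Jensen's inequality gives
$\Ent(\nu P|\pi)\le\Ent(\nu|\pi)$. Almost every $P^*_w$ is equivalent to $\pi$, so equality forces
$\rho$ to be constant. This proves (ii).

\textbf{4.} Let $\rho$ be bounded and put $\rho_k=(P^*)^k\rho$. Then
\[
 \|\rho_k\|^2_{L^2(\pi)}-\|\rho_{k+1}\|^2_{L^2(\pi)}
 =\frac12\iint\big(\rho_k(z)-\rho_k(z')\big)^2\,\mathsf m(dz,dz'),\qquad
 \mathsf m=\int P_w^*\otimes P_w^*\,\pi(dw).
\]
The left-hand side tends to zero, and $\mathsf m$ is equivalent to $\pi\otimes\pi$. Hence
$\rho_k(z)-\rho_k(z')\to0$ in the measure $\pi\otimes\pi$, and $\rho_k\to1$ in $L^1(\pi)$ by
boundedness. Since $P^*$ is a contraction of $L^1(\pi)$, assertion (iii) follows by approximation.
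\end{proof}

Assertion (ii) is the FNOC for $(P_\eps)$, and it is now sufficient as well as necessary. It concerns
the law of the output. The drift of an individual sweep is not the optimal drift.

\subsection{Geometric convergence and Dynamic Programming}

From here on, Assumption~\ref{a1} is in force. Then $P_w$ is defined for every $w\in\Omega$. We write
$w^0,w^1,\dots$ for successive sweeps, $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$, and put
$\Lambda=4K^2T$.

\begin{lemma}\label{l:two}
For all $w,w'\in\Omega$,
\begin{equation}\label{chi}
 \int\Big(\frac{dP_w}{dP_{w'}}\Big)^2dP_{w'}\le e^{\Lambda\min\{1,\|w-w'\|^2\}/\eps},\qquad
 \Big\|\frac{dP_w}{d\pi}\Big\|_\pi^2\le e^{\Lambda/\eps}.
\end{equation}
For a bounded Borel $\varphi$, let $g=P\varphi$ and $v=P(\varphi^2)-g^2$. Then
\begin{equation}\label{two}
 |g(w)-g(w')|^2\le\big(e^{\Lambda\min\{1,\|w-w'\|^2\}/\eps}-1\big)\,v(w'),\qquad
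 \mathcal E:=\int v\,d\pi=\|\varphi\|_\pi^2-\|g\|_\pi^2 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:reg}, the drifts $s_t(\cdot,w)$ and $s_t(\cdot,w')$ differ by at most
$2K\min\{1,\|w-w'\|\}$. So $dP_w/dP_{w'}$ is the stochastic exponential of a $P_{w'}$-martingale
whose bracket is at most $\Lambda\min\{1,\|w-w'\|^2\}/\eps$. This gives the first bound. The second
follows from $\pi=\int P_{w'}\,\pi(dw')$ and the convexity of $t\mapsto1/t$. Finally,
\[
 g(w)-g(w')=\int\big(\varphi-g(w')\big)\Big(\frac{dP_w}{dP_{w'}}-1\Big)dP_{w'} ,
\]
and \eqref{two} follows from the Cauchy--Schwarz inequality and the invariance of $\pi$.
\end{proof}

The value function of the noisy problem is
$V^\eps(t,x)=-\eps\log\int e^{-p_t^w(x)/\eps}\,\W(dw)$, see~\cite{BD}. The DP feedback is
$-B^*DV^\eps$.

\begin{proposition}\label{p:geom}
Let Assumption~\ref{a1} hold.
\begin{enumerate}
\item[\rm(i)] $\Var_\pi(P\varphi)\le(1-e^{-\Lambda/\eps})\Var_\pi\varphi$ for all $\varphi\in L^2(\pi)$.
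If $J$ is $\alpha$-strongly convex on $\HH$, the factor can be replaced by
$\Lambda T/(\alpha+\Lambda T)$, which does not depend on $\eps$.
\item[\rm(ii)] For every $w^0\in\Omega$, almost surely,
$\displaystyle\frac1k\sum_{i=1}^kB^*Dp_0^{w^i}(x_0)\to B^*DV^\eps(0,x_0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to prove (i) for bounded $\varphi$. Integrating \eqref{two} gives
$\Var_\pi g\le(e^{\Lambda/\eps}-1)\mathcal E$, and $\mathcal E=\Var_\pi\varphi-\Var_\pi g$. This is the first
bound. Next, \eqref{two} shows that $g$ is Lipschitz and that $|Dg|_\HH^2\le\Lambda Tv/\eps$. In the
convex case, the Brascamp--Lieb inequality~\cite{BL}, applied to piecewise linear approximations and
passed to the limit, gives $\Var_\pi g\le\frac\eps\alpha\int|Dg|_\HH^2\,d\pi$. Hence
$\Var_\pi g\le\Lambda T\mathcal E/\alpha$, which is the second bound.

Differentiation under the integral gives $B^*DV^\eps(0,x_0)=\int\sigma_0\,d\pi$. The stationary chain
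is ergodic by (i), and the law of $w^1$ is absolutely continuous with respect to $\pi$. So (ii) follows
from Birkhoff's theorem.
\end{proof}

\section{Optimality of order ``infinity''}\label{s:infty}

We return to the deterministic problem of minimizing $J$ on $\HH$, under Assumption~\ref{a1}. The letter
$C$ denotes constants that depend only on $K$, $T$ and $m$.

\subsection{From local to global optimality}

\begin{definition}
Let $h,\delta>0$. A control $w\in\HH$ is \emph{$(h,\delta)$-optimal} if $J\ge J(w)-\delta$ on the connected
component of $\{J<J(w)+h\}$ that contains $w$.
\end{definition}

Equivalently, no continuous deformation of $w$ gains more than $\delta$ without raising the cost by $h$ on
the way. This is a quantitative necessary condition of all orders at once. Indeed, suppose that a curve $c$
from $w$ satisfies $J(c(t))\le J(w)-at^q$ on $[0,t_0]$, for some $a>0$ and some order $q$, however high. Then
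$w$ is not $(h,\delta)$-optimal for any $h>0$ and $\delta<at_0^q$.

At the other end of the scale, define
\[
 \dep(w)=\inf_c\max_tJ(c(t))-J(w),\qquad h_*=\sup_{w\in\HH}\dep(w),
\]
where $c$ runs over the continuous curves in $\HH$ from $w$ to a global minimizer. Minimizers exist by
Lemma~\ref{l:red} below. Taking a segment for $c$, and using $|F|\le K$, shows that $h_*\le2K$. If $h>h_*$,
every $(h,\delta)$-optimal control satisfies $J(w)\le\min J+\delta$.

\subsection{Broken extremals}

The iterates are rough paths, so we need a rule that extracts a control from them. Divide $I$ into $N$
equal parts. Let $\beta$ be the concatenation of independent standard Brownian bridges over these parts. Fix
$N=N(K,T,m)$ so large that
\begin{equation}\label{N}
 N\ge2KT,\qquad\E\,e^{(2\Lambda+K)\|\beta\|^2}<\infty .
\end{equation}
This is possible by Brownian scaling and Fernique's theorem. Put $d=Nm$. Let $\xi(w)\in\R^d$ list the values of
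$w$ at the $N$ nonzero nodes. For $\xi\in\R^d$, let $\hat\xi\in\HH$ be the piecewise linear interpolant, and
put $|\xi|=\|\hat\xi\|$.

\begin{lemma}\label{l:red}
The functional $J$ is strongly convex on each fiber $\{w\in\HH\colon\xi(w)=\xi\}$. Let $\gamma(\xi)$ be its
minimizer there, and $j=J\circ\gamma$.
\begin{enumerate}
\item[\rm(i)] The map $\gamma\colon\R^d\to\HH$ is continuous, and
$\|\gamma(\xi)-\gamma(\xi')\|\le2|\xi-\xi'|$.
\item[\rm(ii)] The function $j(\xi)-\frac12|\hat\xi|_\HH^2$ is bounded by $K$ and is $K$-Lipschitz.
\item[\rm(iii)] There are a constant $\mathcal Z=\mathcal Z(\eps)$ and a function $R$ with
$|R(\xi,\beta)|\le\frac K2\|\beta\|^2$ such that, for all Borel $G\ge0$,
\begin{equation}\label{disint}
 \int G\,d\pi=\frac1{\mathcal Z}\int_{\R^d}e^{-j(\xi)/\eps}\,
 \E\Big[G\big(\gamma(\xi)+\sqrt\eps\,\beta\big)\,e^{R(\xi,\beta)}\Big]d\xi .
\end{equation}
\end{enumerate}
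\end{lemma}

The proof is in Appendix~\ref{app:red}. The control extracted from $w\in\Omega$ is
\[
 \Gamma(w)=\gamma(\xi(w)).
\]
It is found by solving a strongly convex problem. Every extremal satisfies $\Gamma(w)=w$. For $w\in\HH$, the
cost does not increase along the segment from $w$ to $\Gamma(w)$. A curve $c$ in $\HH$ projects to the curve
$\xi(c)$, with $j(\xi(c))\le J(c)$. Conversely, $\gamma$ lifts curves in $\R^d$ without changing the cost.

\subsection{Number of sweeps}

\begin{theorem}\label{t:upper}
Let Assumption~\ref{a1} hold, let $0<\eps\le1/C$, and put $\delta=(d+1)\,\eps\log(1/\eps)$. For $h>0$, let $\tau$
be the first $k\ge1$ for which $\Gamma(w^k)$ is $(h,\delta)$-optimal. Then, for every initial guess
$w^0\in\Omega$,
\[
 \E\tau\le C\eps^{-3d-1}e^{h/\eps}.
\]
In particular, a $(\delta,\delta)$-optimal control is found in at most $C\eps^{-4d-2}$ sweeps on average.
\end{theorem}

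\begin{proof}
Let $A$ be the open set of those $w\in\Omega$ for which $\Gamma(w)$ is not $(h,\delta)$-optimal. Since $h_*\le2K$,
this set does not change with $h$ once $h\ge3K$. So we may assume that $h\le3K$. We shall bound the norm of the
operator $1_AP$. Fix a bounded $\varphi$, and let $g$, $v$, $\mathcal E$ be as in Lemma~\ref{l:two}.

\textbf{1.} Put $\theta=K+\Lambda+1$. Consider the closed cubes of the grid $\eps\mathbb Z^d$ that meet the
bounded set $\{j\le\theta+3K\}$. Their number $M$ is at most $C\eps^{-d}$, and $j$ varies by at most $C\eps$ on
each of them. For such a cube $Q$, let $j_Q$ be the value of $j$ at its center, and set
\[
 \mu_Q=\mathcal Z^{-1}\eps^de^{-j_Q/\eps},\qquad
 S_Q=\{w\colon\xi(w)\in Q,\ \|w-\Gamma(w)\|\le\sqrt\eps\}.
\]
By \eqref{disint}, $\pi(S_Q)\ge\mu_Q/C$. By Markov's inequality, there is $w_Q\in S_Q$ with
\begin{equation}\label{rep}
 v(w_Q)\le C\mathcal E/\mu_Q,\qquad g(w_Q)^2\le C\|g\|_\pi^2/\mu_Q .
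\end{equation}
If $w=\gamma(\xi)+\sqrt\eps\beta$ with $\xi\in Q$, then $\|w-w_Q\|^2\le\eps(2\|\beta\|^2+C)$. So \eqref{two},
\eqref{N} and \eqref{disint} give
\begin{equation}\label{cell}
 \pi(\xi\in Q)\le C\mu_Q,\qquad\int_{\{\xi\in Q\}}|g-g(w_Q)|^2\,d\pi\le C\mathcal E .
\end{equation}
If $Q$ and $Q'$ touch, then $\|w_Q-w_{Q'}\|\le C\sqrt\eps$, and therefore
\begin{equation}\label{edge}
 |g(w_Q)-g(w_{Q'})|^2\le C\mathcal E/\mu_Q .
\end{equation}

\textbf{2.} Suppose that $Q$ contains a point $\xi$ with $j(\xi)\le\theta$ and $\gamma(\xi)\in A$. Then there is a
curve in $\R^d$ that starts at $\xi$, stays in $\{j<j(\xi)+h\}$, and ends in $\{j<j(\xi)-\delta\}$. It yields a chain
$Q=Q_0,\dots,Q_l$ of distinct, successively touching cubes, with $l\le M$ and
\[
 \mu_Q\le Ce^{h/\eps}\mu_{Q_i}\quad\text{for all }i,\qquad\mu_Q\le Ce^{-\delta/\eps}\mu_{Q_l}.
\]
Write $g$ as the sum of $g-g(w_Q)$, $g(w_Q)-g(w_{Q_l})$ and $g(w_{Q_l})$. By \eqref{rep}--\eqref{edge},
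\[
 \int_{\{\xi\in Q\}}g^2\,d\pi\le CM^2e^{h/\eps}\mathcal E+Ce^{-\delta/\eps}\|g\|_\pi^2 .
\]
Summing over these cubes and using $e^{-\delta/\eps}=\eps^{d+1}$, we find
\begin{equation}\label{low}
 \int_{A\cap\{j(\xi)\le\theta\}}g^2\,d\pi\le C\eps^{-3d}e^{h/\eps}\mathcal E+C\eps\|g\|_\pi^2 .
\end{equation}

\textbf{3.} Let the cube $Q_*$ contain a minimizer of $j$. Note that $\min j\le J(0)\le K$. By \eqref{disint} and the
quadratic growth of $j$,
\[
 \pi(j(\xi)>\theta)\le C\mathcal Z^{-1}e^{-\theta/\eps}\le C\eps^{-d}e^{-(\Lambda+1)/\eps}\mu_{Q_*}.
\]
By \eqref{two}, $g^2\le2e^{\Lambda/\eps}v(w_{Q_*})+2g(w_{Q_*})^2$ everywhere. With \eqref{rep}, this gives
\begin{equation}\label{high}
 \int_{\{j(\xi)>\theta\}}g^2\,d\pi\le C\eps^{-d}e^{-1/\eps}\big(\mathcal E+\|g\|_\pi^2\big).
\end{equation}

\textbf{4.} For small $\eps$, the estimates \eqref{low} and \eqref{high} imply
\[
 \|1_Ag\|_\pi^2\le\kappa\,\mathcal E+\tfrac12\|g\|_\pi^2,\qquad\kappa=C\eps^{-3d}e^{h/\eps}.
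\]
Since $\|g\|_\pi\le\|\varphi\|_\pi$ and $\mathcal E\le\|\varphi\|_\pi^2-\|1_Ag\|_\pi^2$, we obtain
\[
 \|1_AP\varphi\|_\pi^2\le\Big(1-\frac1{2(1+\kappa)}\Big)\|\varphi\|_\pi^2 .
\]
By \eqref{chi},
\[
 \mathbb P(\tau>k)=\int(1_AP)^k1\,dP_{w^0}\le\exp\Big(\frac\Lambda{2\eps}-\frac k{4(1+\kappa)}\Big).
\]
Summing the minimum of this bound and $1$ over $k$ gives $\E\tau\le C\kappa/\eps$.
\end{proof}

The factor $e^{h/\eps}$ cannot be improved. Although a sweep replaces the whole control, it does not jump over
barriers.

\begin{theorem}\label{t:lower}
Let Assumption~\ref{a1} hold, and let $w^0\in\HH$ satisfy $\Gamma(w^0)=w^0$; for instance, $w^0$ may be any
extremal. For $h>0$, let $\mathcal O$ be the component of $\{J<J(w^0)+h\}$ that contains $w^0$. Let $\tau'$ be the
first $k$ with $\Gamma(w^k)\notin\mathcal O$. There is $C'$, independent of $\eps$ and $k$, such that, for all small
$\eps$ and all $k\ge1$,
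\[
 \mathbb P(\tau'\le k)\le C'\big(k\,\eps^{-d-3}e^{-h/\eps}\big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Put $c=J(w^0)+h$, and let $O$ be the component of $\{j<c\}$ that contains $\xi(w^0)$. It is bounded and open,
and $j=c$ on $\partial O$. Moreover, $\Gamma(w)\in\mathcal O$ exactly when $\xi(w)\in O$.

\textbf{1.} Consider one sweep $\bar w\mapsto w$ in which $\bar w$ has the law $\pi$. If $\xi(\bar w)\in O$ and
$\xi(w)\notin O$, then the continuous curve $t\mapsto\xi(w\spl t\bar w)$ meets $\partial O$. Divide $I$ into
$\lceil T\eps^{-3}\rceil$ equal intervals. One of the following events must occur.
\begin{itemize}
\item At some endpoint $t$ of these intervals, $\xi(w\spl t\bar w)$ lies within $2\eps$ of $\partial O$. Each
splice has the law $\pi$ by Theorem~\ref{t:gibbs}(i). By \eqref{disint}, this event has probability at most
$C'\eps^{-3}\mathcal Z^{-1}e^{-c/\eps}$.
\item On some interval, $w$ or $\bar w$ oscillates by more than $\eps$. Since $\pi\le e^{2K/\eps}\W$, this event has
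probability at most $C'\eps^{-3}e^{2K/\eps}e^{-1/(C'\eps^2)}$.
\end{itemize}
By \eqref{disint}, $\mathcal Z\le Ce^{K/\eps}$. So the first bound dominates the second for small $\eps$. Hence
the stationary chain passes from $O$ to its complement during the first $k$ sweeps with probability at most
$C'k\eps^{-3}\mathcal Z^{-1}e^{-c/\eps}$.

\textbf{2.} Define $S_Q$ as before, for the cube $Q$ of side $\eps$ centered at $\xi(w^0)$. For small $\eps$ we have
$Q\subset O$ and $\pi(S_Q)\ge\eps^d\mathcal Z^{-1}e^{-J(w^0)/\eps}/C'$. By Step~1, there is a starting point
$w'\in S_Q$ from which the chain leaves $O$ within $k$ sweeps with probability at most
$C'k\eps^{-d-3}e^{-h/\eps}$. As a function of the starting point, this probability has the form $P\varphi$ with
$0\le\varphi\le1$. Since $\|w^0-w'\|\le C\sqrt\eps$, the first bound in \eqref{chi} and the Cauchy--Schwarz
inequality give $P\varphi(w^0)\le C\,(P\varphi(w'))^{1/2}$.
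\end{proof}

\begin{corollary}[Global optimality]\label{c:global}
Under the hypotheses of Theorem~\ref{t:upper}, let $\tau_*$ be the first $k\ge1$ with
$J(\Gamma(w^k))\le\min J+\delta$. Then
\[
 \sup_{w^0}\E\tau_*\le C\eps^{-3d-1}e^{h_*/\eps},\qquad
 \lim_{\eps\to0}\eps\log\sup_{w^0}\E\tau_*=h_* .
\]
In particular, if $h_*=0$, the number of sweeps is polynomial in $1/\eps$, however degenerate the non-optimal
extremals may be.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{t:upper} with $h=h_*+\eps$. The lower bound is trivial if $h_*=0$. Otherwise, let
$0<h<h_*$ and choose $w$ with $\dep(w)>h$. Since $J$ does not increase from $w$ to $w^0=\Gamma(w)$, we also have
$\dep(w^0)>h$. So the compact set $\overline O$ from the previous proof contains no minimizer of $j$. For small
$\eps$, it follows that $j>\min J+\delta$ on $O$, and hence $\tau_*\ge\tau'$. Theorem~\ref{t:lower} gives
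$\liminf\eps\log\E\tau_*\ge h$. It remains to let $h\uparrow h_*$.
\end{proof}

\section{Conclusions}

\subsection{R\'esum\'e. Advantages and shortcomings}

With white noise, the feedback step of~\cite{PS} spans the whole range between the PMP and DP. At $\eps=0$ its fixed
points are the Pontryagin extremals. At any $\eps>0$ its only invariant law is the globally optimal one. As
$\eps\to0$, the number of sweeps determines the depth of the wells that the method can leave. Each step uses one
trajectory and one linear transport equation.

The quantitative results require a constant input operator. For state-dependent control fields we have proved only
Theorem~\ref{t:gibbs}. For compact control sets, Section~\ref{s:infty} applies to the regularized problem of
Example~\ref{e:gen}, and its constants deteriorate as the approximation improves.

The degree of the polynomial factors depends on $K$, $T$ and $m$, but not otherwise on the state space. We have not
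tried to optimize it. Some growth with the size of the problem should be expected, because finding fourth-order local
minima is NP-hard~\cite{AG}. When $h_*>0$, the exponential cost in Corollary~\ref{c:global} is a true limitation of the
method.

\subsection{Numerical algorithms and generalizations}

We count exact solutions of \eqref{step}. A sample-and-hold implementation introduces a bias, which we have not
estimated. It also remains open whether Theorem~\ref{t:upper} extends to non-commuting state-dependent fields, for
which $F$ is in general not continuous in the supremum norm.

\appendix

\section{Proofs related to Sections~\ref{s:basic} and~\ref{s:infty}}

\subsection{Proof of Lemma~\ref{l:reg}}\label{app:reg}

By Gr\"onwall's lemma, the map $w\mapsto x^w$ is Lipschitz and differentiable from $\Omega$ to $C(I;X)$. Its derivative
along $z$ is the solution of $y_t=\int_0^tDf_r(x_r^w)y_r\,dr+Bz_t$. The costate $\psi_t=Dp_t^w(x_t^w)$ solves
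\[
 \dot\psi_t=-\psi_t\,Df_t(x_t^w)-DL_t(x_t^w),\qquad\psi_T=D\ell(x_T^w).
\]
Hence $\psi$ and $\dot\psi$ are bounded and Lipschitz in $w$, uniformly in $t$. Integrating the derivative of
$\psi_t(y_t-Bz_t)$ gives
\[
 DF(w)z=\psi_Ty_T+\int_IDL_t(x^w_t)\,y_t\,dt=\psi_TBz_T-\int_I\dot\psi_tBz_t\,dt .
\]
This proves the bounds on $DF$ and on $\sigma_t=B^*\psi_t$. For $z\in\HH$, integration by parts gives the stated formula.
\qed

\subsection{Proof of Lemma~\ref{l:red}}\label{app:red}

\textbf{1.} Let $\HH_0=\{z\in\HH\colon\xi(z)=0\}$. This space is orthogonal to all the interpolants $\hat\xi$. For
$z\in\HH_0$,
\begin{equation}\label{fine}
 \|z\|^2\le\frac TN|z|_\HH^2\le\frac1{2K}|z|_\HH^2 .
\end{equation}
Since $DF$ is $K$-Lipschitz, $J$ is $\frac12$-strongly convex on each fiber. Its minimizer
$\gamma(\xi)=\hat\xi+\eta$, with $\eta\in\HH_0$, is characterized by
\begin{equation}\label{EL}
 \langle\eta,z\rangle_\HH+DF(\gamma(\xi))z=0,\qquad z\in\HH_0 .
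\end{equation}
Subtract the equations for $\xi$ and $\xi'$, and take $z=\eta-\eta'$. This gives
$|z|_\HH^2\le K(|\xi-\xi'|+\|z\|)\|z\|$. By \eqref{fine}, $\|z\|\le|\xi-\xi'|$, and then
$|z|_\HH^2\le2K|\xi-\xi'|^2$. This proves (i). Assertion (ii) follows from
\[
 j(\xi)-\tfrac12|\hat\xi|_\HH^2=\min_{z\in\HH_0}\Big(\tfrac12|z|_\HH^2+F(\hat\xi+z)\Big).
\]

\textbf{2.} Under $\W$ we have $w=\hat\xi+\sqrt\eps\,\beta$. Here $\xi$ is independent of $\beta$, and its density is
proportional to $e^{-|\hat\xi|_\HH^2/2\eps}$. For fixed $\xi$, shift $\sqrt\eps\,\beta$ by $\eta$. The Cameron--Martin
theorem produces the factor
\[
 \exp\Big(-\frac1\eps\langle\eta,\sqrt\eps\,\beta\rangle-\frac1{2\eps}|\eta|_\HH^2\Big).
\]
By \eqref{EL}, the Wiener integral $\langle\eta,\sqrt\eps\,\beta\rangle$ equals $-DF(\gamma(\xi))\sqrt\eps\,\beta$ almost
surely. Collecting the exponents gives \eqref{disint}, with
\[
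 R(\xi,\beta)=-\frac1\eps\Big(F\big(\gamma(\xi)+\sqrt\eps\,\beta\big)-F(\gamma(\xi))
 -DF(\gamma(\xi))\sqrt\eps\,\beta\Big).
\]
The bound $|R|\le\frac K2\|\beta\|^2$ follows from Lemma~\ref{l:reg}. \qed

\end{document}
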